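# The Limit Region of Temporal Difference Learning in Changing Episodic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that TD(λ) learns along its own trajectory while the environment changes arbitrarily between episodes, and that the value functions of the environments stay within distance $\rho$ of a fixed function. We determine how far from this function the estimates can be in the limit. Our bounds involve neither the discount factor nor the length of the episodes, and they also hold without discounting. They depend drastically, however, on the clock that drives the stepsizes. With $n$ states and a common clock, the estimates approach the convex hull of the signed permutations of $(\rho,3\rho,\dots,(2n-1)\rho)$, centered at the fixed function, and no smaller closed convex set would do. If the $N$th visit to a state uses stepsize $N^{-\omega}$ with $1/2<\omega<1$, the exact worst-case radius is $(2^{n+1}-3)\rho$. With stepsize $1/N$, no bound in terms of $n$ and $\rho$ exists. Both upper bounds follow from one theorem, which counts the subset sums of the reciprocal stepsizes.

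**Keywords:** temporal difference learning, changing environments, stochastic shortest paths, stepsizes, majorization

## 1. Introduction

A learning algorithm in a changing environment cannot be expected to converge, but one may hope that it stays near the value functions of the environments it meets. Csáji and Monostori (2008) proved this for discounted problems. If those value functions are asymptotically within distance $\rho$ of a function $V^*$, then the iterates are asymptotically within $4\rho/(1-\alpha)$ of $V^*$, where $\alpha$ is the discount factor. They also gave a pathological pair of contractions whose alternation leads out of the convex hull of the fixed points, and they suggested changing stochastic shortest path (SSP) problems as a further application.

These observations raise a question. *If the convex hull of the value functions does not attract the iterates, which set does, and does it stay bounded when discounting is removed?* The contraction argument gives no answer. Each SSP operator contracts in its own weighted norm, and a changing environment need not have a common one.

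We answer the question for on-line temporal difference learning with a lookup table. Our contributions are the following.

1. We prove a relaxed convergence theorem with radius $(2m-1)\rho$, where $m$ counts the subset sums of the reciprocal stepsizes (Theorem 3). The transition functions need not be close to each other.
2. For a common clock we identify the smallest closed convex set that always attracts the iterates. Its radius is $(2n-1)\rho$ (Corollary 4 and Theorem 6).
3. For polynomial stepsizes based on visit counts, we show that the exact radius is $(2^{n+1}-3)\rho$ (Corollary 5 and Theorem 6).
4. We show that harmonic stepsizes based on visit counts admit no such bound (Theorem 6). Under the usual stochastic approximation conditions alone, the iterates can even be unbounded (Section 4.1.2).

## 2. Definitions and Preliminaries

We consider policy evaluation, so actions are suppressed until Section 4.5. Let $\mathbb X$ be a set of $n$ states and let $\partial\notin\mathbb X$ be a terminal state, at which all value functions vanish. The discount factor is $\alpha\in(0,1]$, and $\|\cdot\|$ is the supremum norm. The history up to time $t\ge1$ is a σ-field $\mathcal F_t$.

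**Definition 1** *In a changing episodic environment, the state $X_t\in\mathbb X$, a transition function $p_t$ from $\mathbb X$ to $\mathbb X\cup\{\partial\}$ and a cost function $g_t$ are $\mathcal F_t$-measurable. Given $\mathcal F_t$, the agent observes a successor $Y_t$ with distribution $p_t(\cdot\mid X_t)$ and a cost $G_t$ with mean $g_t(X_t)$. If $Y_t\ne\partial$, then $X_{t+1}=Y_t$. Otherwise a new episode starts from an arbitrary state.*

Let $P_t$ be the substochastic matrix of $p_t$ on $\mathbb X$. The value function and the expected discounted duration in the current environment are

$$J_t=\sum_{k\ge0}\alpha^kP_t^kg_t,\qquad \tau_t=\sum_{k\ge0}\alpha^kP_t^k\mathbf 1 .$$

**Assumption 1** *The functions $g_t$ and the conditional variances of $G_t$ are bounded by a constant, and $\|\tau_t\|\le T$ for a constant $T$.*

For $\alpha<1$ we may take $T=1/(1-\alpha)$, and episodes need not end. None of these constants will appear in our bounds.

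**Assumption 2** *Almost surely, $\mathbf 1\{Y_t\ne\partial\}\,(\|p_{t+1}-p_t\|+\|g_{t+1}-g_t\|)\to0$.*

Thus the environment may drift slowly during an episode and jump arbitrarily between episodes. The changes may depend on the estimates of the agent.

Fix $\lambda\in[0,1)$. The on-line every-visit TD(λ) algorithm (Sutton, 1988; Bertsekas and Tsitsiklis, 1996) starts from any $V_1$ and computes

$$V_{t+1}(x)=V_t(x)+\gamma_t(x)\,z_t(x)\,\big(G_t+\alpha V_t(Y_t)-V_t(X_t)\big). \tag{1}$$

The eligibility trace is $z_t(x)=\alpha\lambda z_{t-1}(x)+\mathbf 1\{X_t=x\}$, with the first term omitted at the start of an episode. The two standard stepsize rules are the *common clock* $\gamma_t(x)=t^{-\omega}$ and the *local clocks* $\gamma_t(x)=N_t(x)^{-\omega}$. Here $1/2<\omega\le1$, and $N_t(x)$ is one plus the number of visits to $x$ before time $t$.

**Definition 2** *(Szita et al., 2002) The sequence $V_t$ κ-approximates $V^*$ if $\limsup_t\|V_t-V^*\|\le\kappa$ almost surely.*

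Throughout, $V^*$ is any function and $\rho\ge0$ is a constant such that $\limsup_t\|J_t-V^*\|\le\rho$ almost surely.

## 3. Earlier Asymptotic Bounds

Theorem 20 of Csáji and Monostori (2008) requires operators that contract in one norm, and so does their remark on SSP problems. Li et al. (2022) describe an attracting set for discounted value iteration with varying parameters, again by contraction.

The closest result without discounting is due to Gordon (2001). He showed that SARSA(0) with linear function approximation approaches a bounded region when the policy changes between episodes. Zhang et al. (2023) obtained quantitative results for a projected, discounted version. These analyses use a Euclidean Lyapunov function, and their regions depend on the conditioning of the mean update, hence on the horizon and the visit probabilities. We know of no earlier bound in terms of $n$ and $\rho$ alone.

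The choice of clock is known to affect the convergence rate of discounted Q-learning (Even-Dar and Mansour, 2003) and the limit of average-reward Q-learning (Chen and Nanda, 2025). Here it decides whether the asymptotic error is linear in $n$, exponential in $n$, or not controlled by $n$ at all.

Our proofs borrow several ideas. The balance between entries to and exits from a state underlies the analysis of Sutton (1988). Hendrickx and Tsitsiklis (2013) use sums of ordered coordinates to study balanced averaging dynamics, and our constraints are of the type studied in weighted majorization (Marshall et al., 2011). We remove the noise as Tsitsiklis (1994) does. The recursion in the lower bound resembles the reversible pebbling strategy of Bennett (1989).

## 4. Learning in Varying Episodic Environments

### 4.1 Relaxed Convergence without Contraction

Write $\gamma_t(x)=\sigma_t/w_t(x)$, where the common factor $\sigma_t>0$ and the *weights* $w_t(x)\ge1$ are $\mathcal F_t$-measurable. For $A\subseteq\mathbb X$, put $w_t(A)=\sum_{x\in A}w_t(x)$, and define $z_t(A)$ likewise.

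**Assumption 3** *Almost surely, the following hold.*

*(a) For every $x$, we have $\gamma_t(x)\to0$, $\sum_t\gamma_t(x)z_t(x)=\infty$ and $\sum_t\gamma_t(x)^2z_t(x)^2<\infty$.*

*(b) $\sigma_{t+1}/\sigma_t\to1$.*

*(c) $w_{t+1}(x)=w_t(x)$ for $x\ne X_t$, and $0\le w_{t+1}(X_t)-w_t(X_t)=o(\sigma_t)$.*

Part (a) is the usual stochastic approximation condition. Part (c) says that a state gains weight slowly, and only when it is visited. Our main theorem is proved in the appendix.

**Theorem 3** *Suppose that Assumptions 1–3 hold. Let $\mathcal B$ be a family of $m$ nonempty subsets of $\mathbb X$ such that, for every $t$ and every nonempty $A$, some $B\in\mathcal B$ has $w_t(B)=w_t(A)$. Define*

$$f_t(a)=2\sum_{B\in\mathcal B}\min\{a,w_t(B)\}-a .$$

*Then, almost surely, for every $\rho'>\rho$ and all sufficiently large $t$,*

$$\sum_{x\in A}w_t(x)\,|V_t(x)-V^*(x)|\le\rho' f_t(w_t(A))\qquad\text{for all }A\subseteq\mathbb X. \tag{2}$$

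*In particular, $V_t$ κ-approximates $V^*$ with $\kappa=(2m-1)\rho$.*

The idea is easiest to see for $\alpha=1$, $\lambda=0$ and $V^*=0$. While the trajectory stays in a set $A$, its temporal differences telescope. Apart from noise, the weighted sum of the estimates on $A$ therefore cannot grow if they all exceed the estimates outside $A$ by $2\rho$ and are themselves at least $\rho$. The slope of $\rho f_t$ drops by $2\rho$ at the weight of every subset, and this forces such a gap whenever a constraint in (2) is about to be violated.

#### 4.1.1 A Simple Example

Let $\alpha=1$, $V^*=0$ and $\rho=1$, and take two states $x,y$ with fixed weights. Episodes of length one can drive either estimate to $1$. Long episodes that alternate between the states can drive the difference of the estimates to $\pm2$, while almost preserving $w(x)V(x)+w(y)V(y)$. Repeating these two operations leads to $V(x)\approx1$ and $V(y)\approx3$.

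With equal weights, Theorem 3 shows that $3$ cannot be exceeded. If $w(y)$ is much larger than $w(x)$, however, we can now lift $V(x)$ to $V(y)+2$ while hardly moving $V(y)$. This gives $V(x)\approx5$, which is the bound for $m=3$.

#### 4.1.2 A Pathological Example

Assumption 3(a) alone does not even ensure boundedness. Let $\alpha=1$ and $\lambda=0$, and let all costs be one. Take two deterministic environments, with episodes $x\to y\to\partial$ and $y\to x\to\partial$. Their value functions are $(2,1)$ and $(1,2)$.

Start from $(1,1)$ and alternate the environments in phases. Phase $j$ has $L_j=\lceil b_j^{-1}\log(4j+4)\rceil$ episodes, in which the first state uses stepsize $b_j$ and the second uses $b_{j+1}$. Here $b_1=1/2$ and $b_{j+1}=\min\{b_j/2,\,1/(4jL_j)\}$. The stepsizes of each state are nonincreasing and satisfy Assumption 3(a).

At the start of phase $j$ both estimates lie in $[1,j]$. If the second state starts at $c$, it stays above $c-1/4$, so the first state ends at $c+1/2$ or higher. The roles are then exchanged. Hence the estimates are unbounded.

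Assumption 2 is also needed. Let $\alpha<1$, let two states alternate forever, and give the current state cost $1+\alpha$ and the other state cost $-(1+\alpha)$. Then $\|J_t\|=1$. The agent observes a constant cost, however, and its estimates tend to $(1+\alpha)/(1-\alpha)$.

### 4.2 Case of a Common Clock

Let

$$\Pi_n=\Big\{u\in\mathbb R^{\mathbb X}:\ \sum_{x\in A}|u(x)|\le|A|\,(2n-|A|)\ \text{ for all }A\subseteq\mathbb X\Big\}.$$

The number $k(2n-k)$ is the sum of the $k$ largest entries of $(1,3,\dots,2n-1)$. By a standard characterization of weak majorization (Marshall et al., 2011), $\Pi_n$ is therefore the convex hull of the signed permutations of this vector.

**Corollary 4** *Suppose that Assumptions 1 and 2 hold, that $\gamma_t(x)=t^{-\omega}$ with $1/2<\omega\le1$, and that $\sum_t t^{-\omega}\mathbf 1\{X_t=x\}=\infty$ almost surely for every $x$. Then the distance of $V_t$ from $V^*+\rho\Pi_n$ tends to zero almost surely. In particular, we may take $\kappa=(2n-1)\rho$.*

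Indeed, take $w_t\equiv1$ and let $\mathcal B$ contain one set of each positive size. Then $f_t(k)=k(2n-k)$.

More generally, let $\gamma_t(x)=t^{-\omega}/w(x)$, where the fixed weights are constant on groups of sizes $n_1,\dots,n_j$. The weight of a set depends only on how many states it takes from each group. Thus Theorem 3 gives

$$\kappa=\Big(2\prod_{i=1}^j(n_i+1)-3\Big)\rho. \tag{3}$$

### 4.3 Case of Local Clocks

**Corollary 5** *Suppose that Assumptions 1 and 2 hold, that $\gamma_t(x)=N_t(x)^{-\omega}$ with $1/2<\omega<1$, and that every state is visited infinitely often almost surely. Then $V_t$ κ-approximates $V^*$ with $\kappa=(2^{n+1}-3)\rho$.*

Here we take $\sigma_t=1$ and $w_t=N_t^\omega$, and let $\mathcal B$ contain all nonempty sets. Since the stepsizes are nonincreasing,

$$\sum_t\gamma_t(x)^2z_t(x)^2\le(1-\lambda)^{-2}\sum_kk^{-2\omega}<\infty .$$

Assumption 3(c) holds because $(N+1)^\omega-N^\omega\to0$. No condition on the relative visit frequencies is needed.

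### 4.4 Optimality of the Bounds

All the constants above are exact, and Corollary 5 has no analogue for $\omega=1$.

**Theorem 6** *Let $\alpha=1$, $\lambda\in[0,1)$ and $\varepsilon_0>0$. In each case below there is a changing episodic environment with $\|J_t\|\le1$ in which, almost surely, the stated inequality holds infinitely often. The environment takes finitely many values and is constant during episodes, and Assumptions 1, 2 and 3(a) hold.*

1. *For the common clock and any prescribed vertex $u$ of $\Pi_n$: $\|V_t-u\|\le\varepsilon_0$.*
2. *For $\gamma_t(x)=t^{-\omega}/w(x)$, with suitable weights that are constant on groups of prescribed sizes $n_1,\dots,n_j$: $\|V_t\|\ge2\prod_i(n_i+1)-3-\varepsilon_0$.*
3. *For local clocks with $1/2<\omega<1$: $\|V_t\|\ge2^{n+1}-3-\varepsilon_0$.*
4. *For local clocks with $\omega=1$ and $n\ge2$: $\|V_t\|\ge1/\varepsilon_0$.*

*The same statements hold for all $\alpha<1$ sufficiently close to one.*

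The examples use long episodes. The constants are thus optimal among those that do not depend on $T$, while for a fixed horizon smaller bounds may hold.

### 4.5 Further Remarks on (ε, δ)-MDPs and SARSA

For two environments with value functions $J$ and $J'$, the Bellman equations give

$$J'-J=(I-\alpha P')^{-1}\big(g'-g+\alpha(P'-P)J\big). \tag{4}$$

Suppose that, as in an (ε, δ)-MDP, the transition laws are asymptotically within $\ell_1$-distance $\varepsilon$, and the costs within $\delta$, of a base environment with value function $J$. By (4), our results apply with $V^*=J$ and $\rho=T(\delta+\alpha\varepsilon\|J\|)$, including when $\alpha=1$.

SARSA(λ) is iteration (1) on state-action pairs, where a change of policy is a change of $p_t$. Since $p_t$ may depend on the history, the policy may be recomputed from the estimates after each episode by any rule that keeps the assumptions valid. Corollaries 4 and 5 then give explicit regions for the tabular case of Gordon's theorem, with $n$ the number of state-action pairs.

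## 5. Conclusion

For temporal difference learning along a trajectory, the balance between entering and leaving a set of states can replace contraction. With a common clock, value functions in a cube yield estimates that approach the corresponding multiple of $\Pi_n$. Polynomial local clocks raise the exact radius from $(2n-1)\rho$ to $(2^{n+1}-3)\rho$, and harmonic local clocks allow no bound of this kind.

Several questions remain open. We have not determined the exact radius for each individual weight vector, or its dependence on a fixed duration bound $T$. Our argument also does not cover off-policy methods or function approximation.

## Appendix A. Proofs

### Proof of Theorem 3

**Step 1: Removing the noise.** The variables

$$\xi_t=G_t+\alpha J_t(Y_t)-J_t(X_t),\qquad \zeta_t=1+\alpha\tau_t(Y_t)-\tau_t(X_t)$$

are martingale differences with bounded conditional variances. Put $\beta_t=\gamma_tz_t$ and $U_1=U_1'=0$, and define, state by state,

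$$U_{t+1}=(1-\beta_t)U_t+\beta_t\xi_t,\qquad U'_{t+1}=(1-\beta_t)U'_t+\beta_t\zeta_t .$$

By Assumption 3(a), $R_t=\sum_{k<t}\beta_k\xi_k$ converges almost surely. Since

$$R_{t+1}-U_{t+1}=(1-\beta_t)(R_t-U_t)+\beta_tR_t,$$

with $\beta_t\to0$ and $\sum_t\beta_t=\infty$, the sequence $R_t-U_t$ has the same limit. Hence $U_t\to0$, and likewise $U'_t\to0$.

Fix a sample path on which these limits and all the assumptions hold. Put $v_t=V_t-V^*-U_t$ and $e_t=V_t-J_t$. Then $\|e_t-v_t\|\le\rho+o(1)$, and (1) gives

$$v_{t+1}(x)-v_t(x)=\beta_t(x)\big(\alpha e_t(Y_t)-e_t(X_t)+U_t(x)\big). \tag{5}$$

By (4) and Assumption 2, $J_{t+1}-J_t$ and $\tau_{t+1}-\tau_t$ tend to zero along the steps with $Y_t\ne\partial$. From now on $t$ is large, so that in particular $\|\gamma_t\|\le1$ and $\|U'_t\|\le1$.

**Step 2: The potentials.** Let $\eta>0$ and $r=\rho+(T+3)\eta$. *Below, the constants $C$, the null sequences $o(1)$ and the meaning of "large $t$" do not depend on $\eta$*, unless stated otherwise.

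For nonempty $A$, write $a=w_t(A)$ and define

$$\theta_t(A)=r\,\frac{f_t(a+\sigma_t)-f_t(a-\sigma_t)}{2\sigma_t}
=r\Big[\sum_{B\in\mathcal B}\chi\Big(\frac{w_t(B)-a}{\sigma_t}\Big)-1\Big],$$

where $\chi(u)=\min\{2,\max\{0,1+u\}\}$. Some $B$ has weight $a$, so $0\le\theta_t(A)\le(2m-1)r$. The function $\chi$ is Lipschitz and is constant on each side of $[-1,1]$. Thus Assumption 3(b,c) implies $|\theta_{t+1}(A)-\theta_t(A)|\le o(1)\,r$.

The function $f_t$ is concave, and its slope drops by at least $2$ at $a$. Hence, for every $b\ge\sigma_t$,

$$r\,\frac{f_t(a)-f_t(a-b)}{b}\ge\theta_t(A)+r,\qquad
r\,\frac{f_t(a+b)-f_t(a)}{b}\le\theta_t(A)-r. \tag{6}$$

We also have $a\le f_t(a)\le(2m-1)a$.

Let $s\in\{-1,0,1\}^{\mathbb X}$ have support $A\ne\emptyset$. Put $q_t=\sum_xs(x)z_{t-1}(x)$ and $\bar q_t=z_{t-1}(A)$, except that both are zero if an episode starts at time $t$. Thus $|q_t|\le\bar q_t\le1/(1-\lambda)$. Define

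$$
\begin{aligned}
M_t(s)&=\sum_{x\in A}w_t(x)\big(s(x)v_t(x)-\eta U'_t(x)\big)-rf_t(w_t(A)),\\
H_t(s)&=\sigma_t\big[\alpha q_te_t(X_t)-\bar q_t\big(\theta_t(A)+\alpha\eta\tau_t(X_t)\big)\big],\\
\Phi_t(s)&=M_t(s)-H_t(s).
\end{aligned}
$$

Set all three to zero for $s=0$. Let $\Phi_t^*=\max_s\Phi_t(s)\ge0$ and $L_t=1+r+\|v_t\|$. The definitions, (5) and Assumption 3 give

$$|H_t(s)|\le C\sigma_tL_t,\qquad|\Phi_{t+1}(s)-\Phi_t(s)|\le C\sigma_tL_t. \tag{7}$$

**Step 3: A one-step inequality.** We claim that there is a sequence $\epsilon_t\to0$, independent of $\eta$, such that for large $t$ the condition $\epsilon_tL_t\le\eta$ implies

$$\Phi_{t+1}(s)\le\max\Big\{\Phi_t(s)-\tfrac\eta2\,\sigma_tz_t(A),\ \ \Phi_t^*-\tfrac\eta2\Big\}\qquad\text{for all }s\ne0. \tag{8}$$

We omit the index $t$ and write $\theta=\theta_t(A)$. Call $s$ *critical* if

$$
\begin{aligned}
s(x)v(x)-\eta U'(x)&\ge\theta+r-\eta&&\text{for all }x\in A,\\
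|v(x)|-\eta U'(x)&\le\theta-r+\eta&&\text{for all }x\in\mathbb X\setminus A.
\end{aligned}
$$

*Case 1: $s$ is not critical.* Take a state $x$ that violates its inequality. If $x\in A$, obtain $s'$ by removing $x$ from the support. Otherwise, obtain $s'$ by adding $x$ with a sign such that $s'(x)v(x)=|v(x)|$. In both cases, (6) with $b=w(x)$ gives $M(s)\le M(s')-\eta w(x)$. By (7),

$$\Phi_{t+1}(s)\le\Phi^*-w(x)\big(\eta-C\gamma(x)L\big).$$

Since $w(x)\ge1$, this proves (8) provided that $\epsilon_t\ge2C\|\gamma_t\|$.

*Case 2: $s$ is critical.* As $L\ge1$, we can choose $\epsilon_t$ so that $\epsilon_tL\le\eta$ implies $\|e-v\|\le\rho+\eta$. The definition of $r$ then gives

$$s(x)e(x)-\eta\tau(x)\ge\theta\quad(x\in A),\qquad|e(x)|-\eta\tau(x)\le\theta\quad(x\notin A). \tag{9}$$

In particular, $s(x)e(x)=|e(x)|$ on $A$. Put

$$S=\sum_xs(x)z(x)=\alpha\lambda q+s(X),\qquad\bar S=z(A)=\alpha\lambda\bar q+\mathbf 1\{X\in A\}.$$

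By (5) and the recursion for $U'$,

$$M_{t+1}(s)-M(s)\le\sigma\Big[S\big(\alpha e(Y)-e(X)\big)-\eta\bar S\big(1+\alpha\tau(Y)-\tau(X)\big)+o(1)L\bar S\Big].$$

The error term covers the change of weights. Indeed, if $X\in A$, this change contributes at most $o(1)\sigma L$, and $\bar S\ge1$. If $X\notin A$, the weights on $A$ do not change and $f_{t+1}\ge f_t$, so its contribution is nonpositive.

We also have

$$H_{t+1}(s)\ge\sigma\Big[\alpha Se(Y)-\bar S\big(\theta+\alpha\eta\tau(Y)\big)-o(1)L\bar S\Big].$$

For $Y=\partial$ this holds because $H_{t+1}(s)=0$ and $\theta\ge0$. For $Y\ne\partial$ it holds because $q_{t+1}=S$, $\bar q_{t+1}=\bar S$, $\sigma_{t+1}/\sigma_t\to1$, and $e$, $\theta$ and $\eta\tau$ change by at most $o(1)L$.

Subtracting the second estimate from the first and adding $H(s)$, we obtain

$$\frac{\Phi_{t+1}(s)-\Phi(s)}{\sigma}\le(\alpha q-S)e(X)-(\alpha\bar q-\bar S)\eta\tau(X)-(\bar q-\bar S)\theta-\big(\eta-o(1)L\big)\bar S .$$

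Now $(\alpha q-S)e(X)\le(\alpha\bar q-\bar S)|e(X)|$ and $\bar q\theta\ge\alpha\bar q\theta$. The first three terms on the right therefore sum to at most

$$\big(\alpha(1-\lambda)\bar q-\mathbf 1\{X\in A\}\big)\,\big(|e(X)|-\eta\tau(X)-\theta\big).$$

This product is nonpositive by (9), since $0\le\alpha(1-\lambda)\bar q\le1$. Enlarging $\epsilon_t$ to at least twice the last $o(1)$ term proves (8).

**Step 4: Boundedness.** Consider $\eta\ge1$. If $\Phi_t^*=0$, then the sign vectors supported on single states, together with (7), give

$$\|v_t\|\le\eta+(2m-1)r+o(1)L_t.$$

For large $t$ it follows that $L_t\le C_1\eta$, where $C_1$ does not depend on $\eta\ge1$.

Choose a large $t_0$ such that $\epsilon_tC_1\le1$ for all $t\ge t_0$. By (7) and $f_t(a)\ge a$,

$$\Phi_{t_0}(s)\le w_{t_0}(A)\big(\|v_{t_0}\|+\eta-r+L_{t_0}/2\big).$$

Since $r\ge4\eta$, we can now choose $\eta$ so large that $\Phi^*_{t_0}=0$. By induction, (8) applies at every $t\ge t_0$ and gives $\Phi_t^*=0$. Hence $v_t$ is bounded.

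**Step 5: The limit.** Now fix any $\eta>0$. Since $L_t$ is bounded, (8) holds from some time on, which may depend on $\eta$. From that time $\Phi_t^*$ is nonincreasing, with some limit $\phi\ge0$. Eventually $\Phi_t^*\le\phi+\eta/4$, and then

$$\Phi_{t+1}(s)\le\max\big\{\Phi_t(s)-\tfrac\eta2\sigma_tz_t(A),\ \phi-\tfrac\eta4\big\}\qquad\text{for all }s\neq0.$$

We have $\sum_t\sigma_tz_t(A)=\infty$, because $w_t\ge1$. Thus eventually $\Phi_t(s)\le\phi-\eta/4$ for all $s\ne0$. As $\Phi_t^*\ge\phi$, the maximum is then attained at $s=0$, that is, $\Phi_t^*=0$.

Given $A$, choose the signs on $A$ to agree with those of $v_t$. Using (7) and $U_t,U_t'\to0$, we get

$$\sum_{x\in A}w_t(x)|V_t(x)-V^*(x)|\le rf_t(w_t(A))+o(1)\,w_t(A)\le(r+o(1))\,f_t(w_t(A)),$$

where $o(1)$ may now depend on $\eta$. Choosing $\eta$ with $r<\rho'$ proves (2). Taking $A$ to be a single state gives $\kappa=(2m-1)\rho$. ■

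### Proof of Theorem 6

We first solve a deterministic game, and then show that iteration (1) can imitate it.

Give each state a fixed weight and a level $V(x)$. Add a *ground* of infinite weight and level $-1$. For $\Delta>0$, a *Δ-move* on $(x,y)$ preserves $w(x)V(x)+w(y)V(y)$ and makes $V(x)-V(y)=\Delta$. We allow $y$ to be the ground, in which case the move sets $V(x)=\Delta-1$.

**Lemma 7** *Divide the states into groups of sizes $n_1,\dots,n_j$, and let $m=\prod_i(n_i+1)-1$. For all $\Delta,\varepsilon_0>0$ there are weights, constant on the groups, and a finite sequence of Δ-moves that brings some state within $\varepsilon_0$ of level $m\Delta-1$.*

**Proof** We may start with a move between each state and the ground, so the initial levels are irrelevant.

Consider a chain $y_0,\dots,y_k$ and apply the moves $(y_i,y_{i-1})$ cyclically. In the coordinates $V(y_i)-i\Delta+1$, each move is an orthogonal projection for the weighted Euclidean norm. Cyclic products of orthogonal projections converge to the projection onto the intersection of their ranges (Halperin, 1962). Hence these coordinates converge to their weighted mean, or to zero if $y_0$ is the ground. We call this limit the *equilibration* of the chain. Any finite sequence of equilibrations can be approximated by finitely many moves.

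We use induction on $j$, for all $\Delta$ at once. For $j=1$, equilibrate a chain consisting of the ground and all the states. The last state reaches $n_1\Delta-1$.

For $j>1$, put $k=n_j$ and $m'=\prod_{i<j}(n_i+1)-1$. By induction, a sequence of $(k+1)\Delta$-moves on the first $j-1$ groups brings some state $x^*$ close to $m'(k+1)\Delta-1$. Give the states $y_1,\dots,y_k$ of the last group a common weight $w_0$. Replace each move $(x,y)$ of the sequence by the equilibration of the chain $y,y_1,\dots,y_k,x$ under Δ-moves. As $w_0\to0$, its effect on the first $j-1$ groups tends to that of the original move.

Finally, equilibrate $x^*,y_1,\dots,y_k$. For small $w_0$, the level of $y_k$ is then close to $m'(k+1)\Delta-1+k\Delta=m\Delta-1$. ■

The weights can be rescaled to be at least one. We now turn to the theorem.

**The environments.** Fix a small $\mu>0$. We use three kinds of environment. In each of them, episodes start at $x$, and every state not mentioned terminates immediately at zero cost.

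- *Reset of $x$ to $c\in\{-1,1\}$.* State $x$ has cost $c$ and terminates immediately.
- *Exchange on $(x,y)$.* State $x$ has cost $2$ and leads to $y$. State $y$ has cost $-2+\mu$, terminates with probability $\mu$ and otherwise leads to $x$. Thus $J(x)=1$ and $J(y)=-1$.
- *Idling at $x$.* State $x$ has cost zero, terminates with probability $\mu$ and otherwise leads to itself.

All of them satisfy $\|J\|\le1$ and $\|\tau\|\le2/\mu$.

**The limiting dynamics.** A *script* is a finite list of such environments with durations $u_i>0$. To run it at scale $K$, use the $i$th environment for $\lceil Ku_i\rceil$ steps, and then until the current episode ends. Measure time $u$ in units of $K$ steps.

Suppose that, as $K\to\infty$, the initial estimates converge and $K\gamma_t(x)$ converges uniformly, in probability, to a continuous function $a_x(u)$. We compare (1) with the following equations, in which the coordinates not shown are constant:

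$$
\begin{aligned}
\text{reset:}\quad&\dot V(x)=a_x\,(c-V(x)),\\
\text{exchange:}\quad&\dot V(x)=\frac{a_x\,d}{2(1+\lambda)},\quad\dot V(y)=-\frac{a_y\,d}{2(1+\lambda)},\quad d=2+V(y)-V(x),\\
\text{idling:}\quad&\dot V=0.
\end{aligned} \tag{10}
$$

First set $\mu=0$ and end the episode by force at the end of each phase. Then (1) is deterministic. During an exchange, the temporal differences alternate between $d$ and $-d$. The traces of the current and the other state converge geometrically to $1/(1-\lambda^2)$ and $\lambda/(1-\lambda^2)$. Grouping the steps in pairs shows that (1) is an Euler scheme for (10), with total error $o(1)$. The other two cases are immediate.

Now let $\mu>0$. The sequence of states within a phase is unchanged, and each cost changes by at most $\mu$. Over $O(K)$ steps the estimates stay bounded, by Gronwall's inequality. Each new termination alters one temporal difference and causes a geometrically decaying change of the traces, so it contributes $O(1/K)$ in total. The expected number of these terminations is $O(\mu K)$, and waiting for the ends of episodes adds $O(1/\mu)$ expected steps.

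By the inequalities of Markov and Gronwall, with probability at least $1/2$ the final estimate is within $C\mu+o(1)$ of the solution of (10). Here $C$ depends on the script but not on $\mu$ or $K$. The same estimate holds for $\alpha\in[1-\mu,1]$ if the costs are changed to $(I-\alpha P)J$ to keep the value functions fixed, since this perturbs each step by $O(\mu/K)$.

**Preparing the clocks.** From any finite history, sufficiently many resets bring all estimates arbitrarily close to $1$. We also use them to set the clocks.

- For $\gamma_t(x)=t^{-\omega}/w(x)$, reset the states cyclically until a large time $t$, and take $K=t^\omega$. Then $a_x=1/w(x)$ if $\omega<1$, and $a_x=1/((1+u)w(x))$ if $\omega=1$.
- For local clocks with $\omega<1$ and any desired weights $w$, reset until $N_t(x)=\lceil(Kw(x))^{1/\omega}\rceil$ for every $x$. A script takes $O(K)=o(K^{1/\omega})$ steps, so $a_x=1/w(x)$.
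- For local clocks with $\omega=1$, reset until $N_t(x)=K$ for every $x$. Then $a_x=1/\nu_x$, where $\nu_x(0)=1$ and $\dot\nu_x$ is the frequency of visits to $x$ in the current phase.

**Choosing the scripts.** In the first two settings, $a_x/a_y=w(y)/w(x)$ and $\int^\infty a_x=\infty$. An exchange in (10) thus preserves $w(x)V(x)+w(y)V(y)$ and drives $d$ to zero. Consequently, long exchanges and long resets to $1$ approximate any finite sequence of 2-moves. Lemma 7 with $\Delta=2$ gives the script for Case 2. With groups of size one, it gives the script for Case 3.

For Case 1, number the states so that the prescribed vertex has entry $\pm(2i-1)$ at $x_i$. Equilibrating the ground and $x_1,\dots,x_i$ brings $x_i$ to $2i-1$ and does not affect $x_{i+1},\dots,x_n$. Resetting to $-1$ and reversing the exchanges brings it to $-(2i-1)$ instead. Doing this for $i=n,n-1,\dots,1$ approximates the vertex.

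For Case 4, consider an exchange on $(x,y)$. Its duration can be chosen to make $\int a_x$ arbitrarily large, whatever the value of $\nu_y$. By first idling at $y$, we can increase $\nu_y$ without changing $\nu_x$ or $V$, and so make $\int a_y$ over the exchange arbitrarily small. The exchange then brings $d$ close to zero and hardly moves $V(y)$. Thus $V(x)$ ends above the previous value of $V(y)$ plus one. Alternating the roles of the two states reaches any prescribed level with a finite script.

**Repetition.** In each case, fix a script whose solution of (10) satisfies the required inequality strictly, and then fix a sufficiently small $\mu$. Repeat preparation and script forever, each time choosing $K$ large enough given the history. Every round succeeds with conditional probability at least $1/2$. By the conditional Borel–Cantelli lemma, infinitely many rounds succeed almost surely. Making each preparation contribute at least one to every sum $\sum_t\gamma_t(x)z_t(x)$ ensures Assumption 3(a). ■

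## References

C. H. Bennett. Time/space trade-offs for reversible computation. *SIAM Journal on Computing*, 18(4):766–776, 1989.

D. P. Bertsekas and J. N. Tsitsiklis. *Neuro-Dynamic Programming*. Athena Scientific, 1996.

Z. Chen and P. Nanda. From set convergence to pointwise convergence: Finite-time guarantees for average-reward Q-learning with adaptive stepsizes. arXiv:2504.18743, 2025.

B. Cs. Csáji and L. Monostori. Value function based reinforcement learning in changing Markovian environments. *Journal of Machine Learning Research*, 9:1679–1709, 2008.

E. Even-Dar and Y. Mansour. Learning rates for Q-learning. *Journal of Machine Learning Research*, 5:1–25, 2003.

G. J. Gordon. Reinforcement learning with function approximation converges to a region. In *Advances in Neural Information Processing Systems*, volume 13, 2001.

I. Halperin. The product of projection operators. *Acta Scientiarum Mathematicarum (Szeged)*, 23:96–99, 1962.

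J. M. Hendrickx and J. N. Tsitsiklis. Convergence of type-symmetric and cut-balanced consensus seeking systems. *IEEE Transactions on Automatic Control*, 58(1):214–218, 2013.

S. H. Q. Li, A. Adjé, P.-L. Garoche, and B. Açıkmeşe. Set-based value operators for non-stationary Markovian environments. arXiv:2207.07271, 2022.

A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2nd edition, 2011.

R. S. Sutton. Learning to predict by the methods of temporal differences. *Machine Learning*, 3:9–44, 1988.

I. Szita, B. Takács, and A. Lőrincz. ε-MDPs: Learning in varying environments. *Journal of Machine Learning Research*, 3:145–174, 2002.

J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 16:185–202, 1994.

S. Zhang, R. Tachet des Combes, and R. Laroche. On the convergence of SARSA with linear function approximation. In *Proceedings of the 40th International Conference on Machine Learning*, 2023.
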